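# Guaranteed bounds of optimal width for stopping a martingale diffusion using spliced sample paths

Claude

*Autonomous unpublished manuscript*

We determine how many sample paths are needed for guaranteed upper and lower bounds on the price of an American or Bermudan option when the volatility is completely unknown. The discounted asset price is any bounded continuous strong Markov martingale, and the reward is convex and Lipschitz. No smoothness, ellipticity or margin condition is imposed, and no norm of an unknown function has to be supplied. We prove that, up to logarithmic factors, $\varepsilon^{-3/2}$ continuously observed paths are sufficient and necessary for bounds of width $\varepsilon$. The optimal width from $n$ paths is thus $n^{-2/3}$, which is below the Monte Carlo error $n^{-1/2}$, and it is attained for any number of exercise dates. The main tool is an average over ways of exchanging the futures of paths that meet. This gives a scenario fan the branching of a scenario tree without introducing bias.

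Keywords: Optimal stopping, Finite sample guarantees, Local volatility, Scenario fans, Minimax rates

## 1. Introduction

The value of an optimal stopping problem is defined by nested conditional expectations. A scenario tree provides several continuations of each history, so these expectations can be estimated directly (Broadie and Glasserman, 1997). A scenario fan, that is, a set of independent paths, provides only one. Methods that work with a fan therefore pool different paths, usually by regression (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001).

The known error bounds for these methods depend on regularity of the model or on the quality of an approximation space (Egloff, 2005; Della Vecchia and Filipović, 2025). Belomestny (2011) obtains lower estimates whose bias can fall faster than $n^{-1/2}$, under smoothness and margin conditions. Policy search gives guarantees relative to a chosen class of stopping rules (Goel et al., 2017). Upper estimates come from martingale duality (Rogers, 2002; Haugh and Kogan, 2004), and their tightness depends on the martingale that one manages to find.

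Glanzer, Maier and Pflug (2025) asked for bounds, computed from a fan, that enclose the true value with prescribed probability. Their construction for a univariate state assumes that the continuation functions lie in a reproducing kernel Hilbert space. It requires upper bounds on norms and Lipschitz constants of unknown functions, and its error accumulates over the stages. Some assumption is unavoidable: Wu and Rus (2027) show that fully distribution-free certificates cannot exclude the value of a partly clairvoyant decision maker. It is natural to ask whether the qualitative structure of an option pricing model can take the place of all unknown constants, and how narrow the bounds can then be.

Our main contribution answers both questions for one-dimensional martingale diffusions, a class that contains every bounded local volatility model. Theorem 4.2 gives bounds of half-width $\varepsilon$ and confidence $1-\beta$ from
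$$O\big(\varepsilon^{-3/2}\log^7(1/\varepsilon)\log(1/\beta)\big)$$
paths, with an absolute constant. Theorem 5.1 shows that the exponent $3/2$ cannot be lowered. We are not aware of an earlier bound whose width tends to zero uniformly over this class. A rate faster than $n^{-1/2}$ is possible because a continuously observed path can be hedged. Hedges have long served as control variates and dual martingales (Potters et al., 2001; Belomestny et al., 2009), and Gobet and Maire (2005) improve control variates in successive rounds. Here the hedge must be learned without regularity, and its error must be controlled over exponentially many stopping rules at once.

Our second contribution is the device that gives this control. When two independent copies of a diffusion meet, their futures can be exchanged without changing their joint law. This observation underlies the formula of Karlin and McGregor (1959) and the coupling of Hobson (1998). We use it for Rao–Blackwellisation, and we show that a path cannot accumulate much hedging error without meeting other paths. The results concern the number of paths only; the procedure is not computationally efficient.

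Section 2 constructs the spliced estimate and Section 3 bounds its error. Section 4 derives the guaranteed bounds, Section 5 gives the example that shows their optimality, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. The spliced estimate

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

### 2.1. Overview of martingale diffusions and assumptions

Time runs over $[0,1]$, and the filtration satisfies the usual conditions. We assume the following.

**(A1)** $X$ is a continuous martingale with values in $[0,1]$ and a deterministic initial value $x_0$.

**(A2)** $X$ is strong Markov: there is a kernel $P_{t,x}$ such that, for each stopping time $\tau$, the conditional law of the path after $\tau$ is $P_{\tau,X_\tau}$.

**(A3)** The exercise dates form a finite set $\mathcal T=\{t_1<\dots<t_m\}\subset(0,1]$. Each reward $c(t,\cdot):[0,1]\to[0,1]$ is convex and 1-Lipschitz.

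The law of $X$ is unknown. The quantity of interest is
$$v_0=\sup_\tau \mathbb E\,c(\tau,X_\tau),$$
where $\tau$ ranges over stopping times with values in $\mathcal T$.

We use the following result of Lowther (2008a, Theorems 1.5 and 1.6; 2008b, Lemma 4.6). For a convex 1-Lipschitz $g$ and $T\le1$, there is a function $f(t,x)$, convex and 1-Lipschitz in $x$ and nonincreasing in $t$, such that $f(t,X_t)=\mathbb E[g(X_T)\mid\mathcal F_t]$ a.s. for each $t<T$. By Jensen's inequality we may replace $f$ by $\max(f,g)$ and put $f(T,\cdot)=g$.

Define the continuation function $V$ backwards. Put $V(t,\cdot)=0$ for $t\ge t_m$. On $[t_{i-1},t_i)$, with $t_0=0$, let $V$ be the function $f$ for $T=t_i$ and $g=\max\{c(t_i,\cdot),V(t_i,\cdot)\}$. Then $v_0=V(0,x_0)$, and $V$ belongs to
$$\mathcal K=\{G:[0,1]^2\to[0,2]\;:\;G\text{ is convex and 1-Lipschitz in }x\text{ and nonincreasing in }t\}.$$
Moreover $V\ge c^+$, where $c^+(t,x)=\max_{s\in\mathcal T,\,s>t}c(s,x)$ and an empty maximum is $0$. Write $S_t=V(t,X_t)$.

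The next lemma is a hedging formula for this possibly nondifferentiable function. Lowther (2010) proves more general formulas of this kind.

**Lemma 2.1.** *There is a martingale $M=\int\varphi\,dX$ with $|\varphi|\le1$ such that, a.s. for all $t$,*
$$S_t=v_0+M_t-\sum_{s\in\mathcal T,\,s\le t}\big(c(s,X_s)-S_s\big)^+ .\tag{1}$$
*Almost surely, for $d[X]$-almost every $t$, we have $V(t,y)\ge S_t+\varphi_t(y-X_t)$ for all $y\in[0,1]$.*

### 2.2. The continuous problem and its covering by wedges

Let $G\in\mathcal K$, and let $\lambda\le1$ be a power of two. Let $\partial_\lambda G(t,x)$ be the set of slopes in $[-1,1]$ of lines that lie below $G(t,\cdot)$ on $[0,1]$ and are at least $G(t,x)-\lambda$ at $x$. This set is an interval.

A *$\lambda$-line* has its slope in $(\lambda/2)\mathbb Z\cap[-1,1]$ and its intercept in $\lambda\mathbb Z\cap[-1,2]$. A *wedge* is a pair $(\ell^-,\ell^+)$ of $\lambda$-lines. Its *opening* is the slope of $\ell^+-\ell^-$.

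The following lemma is the source of the exponent $3/2$. It resembles the cap coverings of Bárány and Larman (1988).

**Lemma 2.2.** *Each $(t,x)$ can be assigned a wedge, measurably, such that:*

1. *both lines lie below $G(t,\cdot)$ and are at least $G(t,x)-2\lambda$ at $x$;*
2. *the opening $a$ is a power of two in $[\lambda/2,1]$, and $\partial_\lambda G(t,x)$ has length less than $4a$;*
3. *at most $C_0\lambda^{-3/2}$ wedges and lines are used altogether, where $C_0$ is absolute.*

### 2.3. The empirical problem and the splicing operator

Let $Y=(Y^0,\dots,Y^{n-1})$ consist of independent copies of $X$, with $n$ larger than an absolute constant. Put $L=\log n$ and $\kappa=n^{-2}$. Fix a set $\mathcal S\subset(0,1]$ of at most $n^3$ times that contains $\mathcal T\cup\{1\}$. Section 4.1 shows that this restriction on $\mathcal T$ is harmless.

The *ticks* of a path are the times $0=\tau_0<\dots<\tau_J=1$, where $\tau_{j+1}$ is the first time after $\tau_j$ that belongs to $\mathcal S$ or at which $|X_t-X_{\tau_j}|=\kappa$. Put $\tau_j=1$ for $j>J$. Orthogonality of martingale increments gives $\mathbb EJ\lesssim n^4$. A *stopping index* is a function $\sigma$ of the path, with values in $\{0,\dots,J,\infty\}$, such that $\{\sigma=j\}$ is determined by the path up to $\tau_j$.

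Let $d$ be the largest integer with $1+d2^d\le n$. To each binary word $\nu$ of length $l<d$, assign a batch $B_\nu$ of $2^{d-l}$ paths. The batches are disjoint and do not contain $Y^0$. For words of length $d$, put $B_\nu=\emptyset$. We write $b|l$ for the first $l$ letters of a word $b$.

For $j\ge0$ and $b\in\{0,1\}^d$, define a transformation $g_{j,b}$ of the fan as follows. Put $T_0=\tau_j(Y^0)$. For $l=0,\dots,d-1$:

- Let $T_{l+1}$ be the first time $t\ge T_l$ at which the current path $0$ meets a member of $B_{b|l}$, or $1$ if there is none.
- If a meeting occurs and $b_{l+1}=1$, exchange the futures of path $0$ and of the lowest-numbered member met.

Finally put $T_{d+1}=1$. We call $[T_l,T_{l+1}]$ the *stage* of the word $b|l$.

Let $\mathcal G$ consist of these maps and all permutations of the paths. Fix positive weights $p_g$ with sum one, and define
$$\mathcal Pf=\sum_{g\in\mathcal G}p_g\,f\circ g,\qquad \Pi f=\limsup_{k\to\infty}\frac1k\sum_{i<k}\mathcal P^if .$$
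The *spliced estimate* $\Pi f$ is a function of the data and does not involve the unknown law. A function of one path is understood to be evaluated at $Y^0$. For an event $A$ we write $\Pi A=\Pi\mathbf 1_A$.

**Lemma 2.3.** *Every $g\in\mathcal G$ preserves the law of $Y$. There is a $\sigma$-field $\mathcal I$ such that, for integrable $f$ and $g\in\mathcal G$,*
$$\Pi f=\mathbb E[f\mid\mathcal I]=\Pi(f\circ g)\quad\text{a.s.}$$

We also need a standard symmetrisation bound. Write $P_nf$ and $Pf$ for the sample mean and the expectation of a function of one path. The *complexity* of a countable family of such functions is $\mathsf H=1+\mathbb E\log\mathsf N$, where $\mathsf N$ is the number of its distinct restrictions to $2n$ independent paths.

**Lemma 2.4.** *For a countable family of $[0,1]$-valued functions of complexity $\mathsf H$, and $0<\gamma\le1$,*
$$\mathbb E\sup_f\big(Pf-(1+\gamma)P_nf\big)^++\mathbb E\sup_f\big(P_nf-(1+\gamma)Pf\big)^+\lesssim\frac{\mathsf H}{\gamma n}.$$

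## 3. Uniform bounds for the hedging error

Fix a power of two $\lambda\in[n^{-2/3},1/8]$. Fix also a preliminary estimate $\hat V\in\mathcal K$ that is right-continuous and piecewise constant in time, and changes only at times in $\mathcal S$.

On $(\tau_j,\tau_{j+1}]$, let $h_t$ be a one-sided derivative of $\hat V(\tau_j,\cdot)$ at $X_{\tau_j}$. The hedging gain $H=\int h\,dX$ is an observable finite sum. For the analysis, define
$$\zeta=\inf\{t:|S_t-\hat V(t,X_t)|>2\lambda\}\wedge1,\qquad N_t=(M-H)_{t\wedge\zeta}.$$
Thus $N$ is the hedging error for as long as the preliminary estimate is accurate.

A statement holds *with overwhelming probability* (w.o.p.) if its failure probability can be made at most $n^{-A}$, for any fixed $A$, by enlarging its constants. Polynomially many such statements can be combined. The variables and suprema to which we apply them have second moments bounded by a fixed power of $n$. By Cauchy–Schwarz, each such inequality therefore holds a.s. after adding a nonnegative term of mean $O(1/n)$. We call these terms *negligible*.

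We use two standard facts.

**(F1)** Suppose that the jumps of an adapted increasing process, and the conditional expectations of its remaining increase at stopping times, are at most $m$. Then its total increase is $\lesssim mL$ w.o.p., by repeated use of Markov's inequality. In particular, w.o.p., $J\lesssim n^4L$, and a continuous martingale confined to an interval of length $u$ has quadratic variation $\lesssim u^2L$.

**(F2)** A continuous martingale $W$ starting at zero satisfies $\mathbb P(\sup|W|\ge x,\,[W]_1\le y)\le2e^{-x^2/2y}$.

The next lemma says that a path collects little hedging error before it meets another path.

**Lemma 3.1.** *There is $\theta$, with $\theta^2=C\lambda^2L^3$, for which the following holds. For each set $B$ of paths other than $Y^0$, there is an integer-valued variable $F(B)\ge0$ with*
$$\mathbb EF(B)\lesssim\frac{\lambda^{-3/2}}{|B|+1}.$$
*Let $T$ be a stopping time of the fan. Let $T'$ be the first time $t\ge T$ at which $Y^0$ meets a member of $B$, or $1$ if there is none. Then, w.o.p.,*
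$$[N]_{T'}-[N]_T\le\theta^2\big(1+F(B)\big).$$

**Theorem 3.1 (Uniform bound).** *Let $\Sigma$ be a countable family of stopping indices of complexity $\mathsf H$, and let $0<\eta\le\lambda$. There is a variable $\Delta\ge0$ with*
$$\mathbb E\Delta\lesssim\frac{\lambda^2}{\eta}\cdot\frac{L^5\mathsf H+L^6\lambda^{-3/2}}n$$
*such that, a.s. for all $\sigma\in\Sigma$,*
$$\big|\Pi\big[(N_1-N_{\tau_\sigma})\mathbf 1_{\{\sigma<\infty\}}\big]\big|\le\eta\,\Pi\{\sigma<\infty\}+\Delta .$$

*Proof.* Put $\Theta=C\theta L$ for a large constant $C$. Let $\tau'_j$ be the first time after $\tau_j$ at which $[N]$ has increased by $(d+1)\theta^2$ or $|N-N_{\tau_j}|$ reaches $\Theta$, capped at $1$. By (F2), w.o.p. the level $\Theta$ is reached for no $j$. Split the future error into a near part and a far part:
$$N_1-N_{\tau_j}=D_j+D'_j,\qquad D_j=N_{\tau'_j}-N_{\tau_j},\qquad D'_j=N_1-N_{\tau'_j}.$$
Put $D_\infty=D'_\infty=0$ and $A=\{\sigma<\infty\}$.

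(i) *The near part.* We have $|D_\sigma|\le\Theta\mathbf 1_A$ and $PD_\sigma=0$. Apply Lemma 2.4 to the functions $\mathbf 1_A$ and $(\mathbf 1_A\pm D_\sigma/\Theta)/2$, with $\gamma=\eta/(6\Theta)$. This gives a variable $\Delta_1\ge0$, of mean $\lesssim\mathsf H/(\gamma n)$, such that for all $\sigma$,
$$P_n(\mathbf 1_A\pm D_\sigma/\Theta)\le(1+\gamma)P\mathbf 1_A+2\Delta_1\le(1+3\gamma)P_n\mathbf 1_A+4\Delta_1 .$$
Since $\mathcal G$ contains the permutations, $\Pi P_nf=\Pi f$. Hence
$$|\Pi D_\sigma|\le\tfrac\eta2\,\Pi A+4\Theta\,\Pi\Delta_1.\tag{2}$$
The last term has mean $\lesssim\lambda^2L^5\mathsf H/(\eta n)$.

(ii) *Averaging the far part over a tree.* Define
$$W_j=2^{-d}\sum_{b\in\{0,1\}^d}D'_j\circ g_{j,b}.$$
The maps $g_{j,b}$ leave the event $\{\sigma=j\}$ unchanged. Lemma 2.3 therefore gives
$$\Pi D'_\sigma=\Pi\sum_j\mathbf 1_{\{\sigma=j\}}W_j .\tag{3}$$

For fixed $j$, the transformed versions of path $0$ form a binary tree. During the stage of a word $\nu$, all branches that extend $\nu$ coincide and follow one original path. Their total weight is $2^{-|\nu|}$. Once two branches have separated, they follow different original paths, because the batches are disjoint. Martingales of different original paths are orthogonal. Thus $W_j$ is the terminal value of a continuous martingale whose quadratic variation is
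$$q_j=2^{-d}\sum_bQ_{j,b}\circ g_{j,b},\qquad Q_{j,b}=\sum_{l=0}^d2^{-l}\int_{T_l}^{T_{l+1}}\mathbf 1_{\{t>\tau'_j\}}\,d[N]_t .\tag{4}$$
In $Q_{j,b}$, the $T_l$ are the successive meeting times of path $0$ with the batches $B_{b|l}$, computed without exchanges. Evaluated at $g_{j,b}(Y)$, they are the times used in constructing $g_{j,b}$, since an exchange does not alter the past.

By (F1), $q_j\le n$ w.o.p. Applying (F2) at the dyadic values of $y$ between $n^{-4}$ and $2n$ gives, w.o.p. for all $j$,
$$|W_j|\le C\sqrt{L(q_j+n^{-4})}\le\frac\eta2+\frac{C'Lq_j}\eta+\frac{C'}n .\tag{5}$$

(iii) *The quadratic variation.* Fix $j$ and $b$, and write $F_l=F(B_{b|l})$. By Lemma 3.1, w.o.p. the stage of $b|l$ adds at most $\theta^2(1+F_l)$ to $[N]$. Let $l_*$ be the first index with $F_{l_*}\ge1$, or $\infty$ if there is none. The stages before $l_*$ add at most $(d+1)\theta^2$ in total, so they contribute nothing after $\tau'_j$. Consequently, w.o.p. for all $j$ and $b$,
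$$Q_{j,b}\le\theta^2\sum_{l\ge l_*}2^{-l}(1+F_l)\le3\theta^2\sum_{l=0}^d2^{-l}F(B_{b|l}).$$
The right-hand side does not depend on $j$. Let $\Xi$ be its average over $b$. Since $|B_{b|l}|+1\ge2^{d-l}$ and $2^d\gtrsim n/L$,
$$\mathbb E\Xi\lesssim\theta^2(d+1)2^{-d}\lambda^{-3/2}\lesssim\lambda^2L^5\lambda^{-3/2}/n .$$
By (4) and Lemma 2.3,
$$\Pi\sum_j\mathbf 1_{\{\sigma=j\}}q_j=\Pi\sum_j\mathbf 1_{\{\sigma=j\}}2^{-d}\sum_bQ_{j,b}\le\Pi\Xi,$$
up to a negligible term that does not depend on $\sigma$. With (3) and (5), this yields $|\Pi D'_\sigma|\le\frac\eta2\Pi A+C'L\,\Pi\Xi/\eta$, again up to such a term. Adding (2) completes the proof. □

## 4. Guaranteed bounds for optimal stopping problems

### 4.1. Problem formulation

Given $\varepsilon$ and $\beta$, we seek a function $\hat v$ of the fan such that $[\hat v-\varepsilon,\hat v+\varepsilon]$ contains $v_0$ with probability at least $1-\beta$, for every law satisfying (A1) and (A2). We make two reductions.

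First, we divide the rewards by $8$, so that $0\le S_t\le1/8$.

Second, we thin out the dates. Replacing $c(t,\cdot)$ by $\max_{s\ge t}c(s,\cdot)$ leaves $v_0$ unchanged. Indeed, at time $t$ the holder may commit to the maximising date, and Jensen's inequality applies. Now keep the last date. Moving backwards, keep a date whenever its reward exceeds that of the next retained date by more than $1/n$ somewhere. Each such date increases $\int_0^1c(t,x)\,dx$ by at least $1/(4n^2)$, so $O(n^2)$ dates remain. By Jensen's inequality, postponing exercise to the next retained date loses at most $1/n$.

From now on, $c$, $V$ and $S$ refer to the reduced problem.

### 4.2. The refinement step

For $U\in\mathcal K$, define
$$p(U,\lambda)=\mathbb P\big(|U(t,X_t)-S_t|>\lambda\text{ for some }t\big),$$
where $X$ is a fresh path. We now improve the tolerance of $\hat V$ from $\lambda$ to $\lambda/\Lambda$, where $\Lambda\ge2$ is a fixed power of two. The new estimate is selected by pairwise tests, in the manner of Birgé (1983).

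Put $\mu=\lambda/(32\Lambda)$. A *candidate* is a function
$$U(t,x)=\max\Big\{c^+(t,x),\ \max_{i:\,t<s_i}\ell_i(x)\Big\}.$$
Here the $\ell_i$ are at most $C_0\mu^{-3/2}$ $\mu$-lines, bounded above by $2$ on $[0,1]$, and the $s_i\in[0,1]$ are rational. The candidates form a countable subset of $\mathcal K$.

A subscript $j$ denotes evaluation at $(\tau_j,X_{\tau_j})$, and $S_j=S_{\tau_j}$. Put $Z_j=c(\tau_j,X_{\tau_j})$ if $\tau_j\in\mathcal T$, and $Z_j=0$ otherwise. A candidate $U$ *exits* at the first $j$ with $|U_j-\hat V_j|>3\lambda/2$. Let $E_U$ be the event that it exits.

For an ordered pair $(U,U')$, let $e$ be the first index at which either candidate exits, or $\infty$. Define
$$\sigma=\inf\{j<e:U_j-U'_j>16\mu\},\qquad A_{U,U'}=\{\sigma<\infty\}.$$
On $A_{U,U'}$, let $\rho$ be the first $j>\sigma$ with $j=e$ or $Z_j\ge U_j$. It exists because all candidates vanish at time $1$. Elsewhere put $\rho=\infty$. Let $R=Z_\rho$ if $\rho<e$, and $R=\hat V_{\rho-1}$ if $\rho=e$. The test statistic is
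$$f_{U,U'}=\mathbf 1_{A_{U,U'}}\Big(R-(H_{\tau_\rho}-H_{\tau_\sigma})-\tfrac12(U_\sigma+U'_\sigma)\Big).$$
In words, once $U$ promises more than $U'$, we follow the exercise rule of $U$ and compare the hedged payoff with the two promises. The *score* of $U$ is
$$s(U)=2\lambda\,\Pi E_U+\sup_{U'}\Big(\max\{-\Pi f_{U,U'},\ \Pi f_{U',U}\}-2\lambda\,\Pi E_{U'}\Big)^+ .$$
Let $\hat U$ be the first candidate, in a fixed enumeration, whose score is within $1/n$ of the infimum.

**Theorem 4.1 (Refinement).** *In the setting of Section 3, for $n$ sufficiently large in terms of $\Lambda$,*
$$\mathbb E\,p(\hat U,\lambda/\Lambda)\le C_1\Lambda\,p(\hat V,\lambda)+C_\Lambda\frac{L^6\lambda^{-3/2}}n,$$
*where $C_1$ is absolute and $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* (i) *A good candidate.* Apply Lemma 2.2 to $V$ at scale $\mu$. Each resulting line lies below $V(t,\cdot)$ on an initial time interval. Approximate this interval by $[0,s_i)$ with $s_i$ rational, from outside if it is closed and from inside otherwise. A line that is still below $V$ at time $1$ is nonpositive and can be dropped. The probability that a tick falls into one of the differences can be made arbitrarily small. Hence some candidate $U^\circ$ satisfies, w.o.p.,
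$$S_j-2\mu\le U^\circ_j\le S_j\quad\text{for all }j.\tag{6}$$
By (F1) and (F2), w.o.p. $M$ oscillates by at most $C\kappa L\le\mu$ between consecutive ticks. Call a path *regular* if it has both properties. Writing $E^\circ=E_{U^\circ}$, we have $\mathbb P(E^\circ)\le p(\hat V,\lambda)+O(1/n)$.

(ii) *The tests along one path.* Consider a regular path in $A_{U,U'}$, where one of the two candidates is $U^\circ$. Neither candidate exits before $\rho$. Thus $|S_t-\hat V(t,X_t)|\le3\lambda/2+3\mu+\kappa\le2\lambda$ for $t<\tau_\rho$, and so $\tau_\rho\le\zeta$. By (1),
$$S_{\tau_\rho-}-S_\sigma-(H_{\tau_\rho}-H_{\tau_\sigma})=N_{\tau_\rho}-N_{\tau_\sigma}-\sum_{\sigma<j<\rho}(Z_j-S_j)^+,\tag{7}$$
and $S_{\tau_\rho-}=\max(Z_\rho,S_\rho)$. If $\rho=e$, then $|R-S_{\tau_\rho-}|\le2\lambda$.

Suppose that $U=U^\circ$. Then $Z_j<U^\circ_j\le S_j$ for $\sigma<j<\rho$, so the sum in (7) vanishes. If $\rho<e$, then $R\ge S_{\tau_\rho-}-2\mu$ by (6). Also, $S_\sigma$ exceeds $\frac12(U_\sigma+U'_\sigma)$ by at least $8\mu$. Hence
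$$f_{U^\circ,U'}\ge6\mu+N_{\tau_\rho}-N_{\tau_\sigma}-2\lambda\mathbf 1_{\{e<\infty\}} .$$

Suppose instead that $U'=U^\circ$. If $\rho<e$, then $R\le S_{\tau_\rho-}$. Also, $S_\sigma$ is at least $6\mu$ below $\frac12(U_\sigma+U'_\sigma)$. Hence
$$f_{U,U^\circ}\le-6\mu+N_{\tau_\rho}-N_{\tau_\sigma}+2\lambda\mathbf 1_{\{e<\infty\}} .$$

(iii) *The tests after splicing.* On $2n$ paths, the values of a candidate at all ticks are determined by its lines and by the positions of the $s_i$ among the tick times. There are $O(\mu^{-2})$ possible lines and $O(n^5)$ tick times on average. By Jensen's inequality, the indices $\sigma,\rho$ and the events $E_U,A_{U,U'}$ therefore have complexity $\mathsf H\lesssim\mu^{-3/2}L$.

Apply Theorem 3.1 to the indices $\sigma$ and $\rho$, with $\eta=\mu$. Irregular paths contribute a negligible term, since $|f_{U,U'}|\le2+2\sup_t|H_t|$. We obtain a variable $\Delta\ge0$ with $\mathbb E\Delta\le C_\Lambda\mu L^6\lambda^{-3/2}/n$ such that, for every candidate $U$,
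$$\begin{aligned}\Pi f_{U^\circ,U}&\ge4\mu\,\Pi A_{U^\circ,U}-2\lambda(\Pi E_U+\Pi E^\circ)-\Delta,\\-\Pi f_{U,U^\circ}&\ge4\mu\,\Pi A_{U,U^\circ}-2\lambda(\Pi E_U+\Pi E^\circ)-\Delta .\end{aligned}\tag{8}$$
It follows that $s(U^\circ)\le4\lambda\Pi E^\circ+\Delta$. Thus $s(\hat U)\le\bar s:=4\lambda\Pi E^\circ+\Delta+1/n$. Taking $U'=U^\circ$ in the score of $\hat U$ and using (8) again, we get
$$2\lambda\,\Pi E_{\hat U}\le\bar s,\qquad4\mu\,\Pi A_{\hat U,U^\circ}\le2\bar s,\qquad4\mu\,\Pi A_{U^\circ,\hat U}\le2\bar s .$$

Now apply $\Pi$ to the inequalities of Lemma 2.4 with $\gamma=1$. Each of these events has probability, for a fresh path, at most twice its spliced estimate plus a common term of mean $\lesssim\mathsf H/n$. Moreover,
$$\mathbb E\bar s/\mu=128\Lambda\,\mathbb P(E^\circ)+(\mathbb E\Delta+1/n)/\mu .$$
The expected probability that a fresh path is irregular or belongs to $E^\circ\cup E_{\hat U}\cup A_{\hat U,U^\circ}\cup A_{U^\circ,\hat U}$ therefore satisfies the asserted bound.

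(iv) *From ticks to all times.* On every other path, $|\hat U_j-S_j|\le18\mu$ for all $j$. For $\tau_j\le t<\tau_{j+1}$, monotonicity in time and $\hat U\ge c^+$ give
$$\max(\hat U_{j+1},Z_{j+1})-2\kappa\le\hat U(t,X_t)\le\hat U_j+\kappa .$$
Both $S_j$ and $\max(S_{j+1},Z_{j+1})$ are within $\mu$ of $S_t$. Hence $|\hat U(t,X_t)-S_t|\le21\mu<\lambda/\Lambda$. □

### 4.3. The guaranteed bounding procedure

Choose $\Lambda\ge4C_1^2$. Put $\lambda_r=\Lambda^{-r}/8$, and let $r_*$ be the first index with $\lambda_{r_*}\le\varepsilon/16$. Let $n=\lceil C_2\varepsilon^{-3/2}\log^6(1/\varepsilon)\rceil$, where $C_2$ is a sufficiently large absolute constant.

(i) Make the reductions of Section 4.1 and set $\hat V^{(0)}=c^+$.

(ii) For $r=0,\dots,r_*-1$, apply the refinement step to $\hat V^{(r)}$ with tolerance $\lambda_r$ and $n$ fresh paths. Call the result $\hat V^{(r+1)}$. The set $\mathcal S$ consists of the dates, the time $1$, and the $O(n)$ further times at which $\hat V^{(r)}$ changes.

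(iii) Run (ii) independently $2\lceil4\log(1/\beta)\rceil+1$ times. Let $\hat v$ be the median of the resulting numbers $8\hat V^{(r_*)}(0,x_0)$.

**Theorem 4.2 (Guaranteed bounds).** *Let $\varepsilon,\beta\in(0,1/2)$. The procedure uses at most*
$$C\,\varepsilon^{-3/2}\log^7(1/\varepsilon)\log(1/\beta)$$
*paths, where $C$ is absolute. For every process, reward and set of dates satisfying (A1)–(A3), the value $v_0$ of the original problem satisfies*
$$\mathbb P\big(\hat v-\varepsilon\le v_0\le\hat v+\varepsilon\big)\ge1-\beta .$$

*Proof.* Put $x_r=\lambda_r^{3/2}\,\mathbb E\,p(\hat V^{(r)},\lambda_r)$. Then $x_0=0$, because $0\le c^+(t,X_t)\le S_t\le1/8$. Apply Theorem 4.1 conditionally on the earlier rounds. Since $C_1\Lambda^{-1/2}\le1/2$, it gives
$$x_{r+1}\le\tfrac12x_r+C_\Lambda L^6/n .$$
Thus $x_r\le2C_\Lambda L^6/n$ for all $r$. For large $C_2$ it follows that $\mathbb E\,p(\hat V^{(r_*)},\lambda_{r_*})\le1/4$.

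If the error at $(0,X_0)$ exceeds $\lambda_{r_*}$, then $p(\hat V^{(r_*)},\lambda_{r_*})=1$. So this happens with probability at most $1/4$. Otherwise, undoing the reductions leaves an error of at most $8(\lambda_{r_*}+1/n)\le\varepsilon$. Hoeffding's inequality gives the claim for the median. Finally, $r_*\lesssim\log(1/\varepsilon)$. □

**Remark 4.1 (American options).** If $c$ is continuous on $[0,1]^2$, Jensen's inequality shows that rounding exercise times up to a grid loses at most the modulus of continuity of $c$ in time. Theorem 4.2 does not depend on the size of the grid, so it also covers continuous exercise.

**Remark 4.2 (Unbounded prices).** Let $X$ be any nonnegative continuous strong Markov local martingale, and consider a put with discounted strike at most $1$. Let $\bar x$ be one plus the maximum over $k$ additional paths. With probability at least $1-\beta$, a fresh path reaches $\bar x$ with probability at most $\log(1/\beta)/k$. Stopping the process at $\bar x$ and rescaling then gives half-width $\bar x\varepsilon+\log(1/\beta)/k$ at confidence $1-2\beta$. In the Black–Scholes model, $\bar x=k^{o(1)}$ with high probability.

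## 5. Example: Bermudan options for which the width is optimal

The example contains about $n$ rarely visited cells. In each of them, hidden features of the volatility decide whether early exercise pays, with about $n^{-2/3}$ at stake. We hide these features by moment matching, following Lepski et al. (1999).

**Theorem 5.1 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. For each sufficiently large $n$, there are dates and rewards satisfying (A3) such that every estimator $\hat v$ based on $n$ paths has*
$$\mathbb P\Big(|\hat v-v_0|\ge c_0\,n^{-2/3}(\log n)^{-11}\Big)\ge\frac13$$
*for some process satisfying (A1) and (A2).*

*Proof.* (i) *Sweeps.* To *sweep* a bounded open interval during a time slot means the following. A particle inside it moves as a Brownian motion, on a clock that explodes at the end of the slot, until it reaches an endpoint. Other particles stay still. A finite succession of sweeps defines a continuous strong Markov martingale.

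Taking the expectation of a convex function after a sweep replaces the function by its chord on the interval. Also, any finitely supported law can be reached from its mean by finitely many sweeps within the convex hull of its support (Chacon and Walsh, 1976).

Let $D=2\lceil\log n\rceil$, and set
$$T=\lceil n^{2/3}\rceil,\quad w^2=\frac1{6000\,T\log n},\quad k=256D^2,\quad\alpha=\frac1{1280\,k^2D},\quad q=\frac\alpha T .$$
Divide $[-1/4,1/4]$ into $k$ equal intervals, with endpoints $z_0<\dots<z_k$ and midpoints $y_1,\dots,y_k$. Let $\Psi$ be the maximum of $|y|$ and the tangents to $y^2+1/4$ at the $z_i$. Adding these tangents one at a time replaces a convex function by successive chords. Sweeping the corresponding subintervals of $(-1/2,1/2)$ in reverse order therefore moves a particle from $y$ to a point whose expected absolute value is $\Psi(y)$. With $s=1/(4k)$,
$$\Psi(y_i)=y_i^2+\tfrac14-s^2,\qquad\tfrac12\big(\Psi(z_{i-1})+\Psi(z_i)\big)=y_i^2+\tfrac14+s^2 .\tag{9}$$

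(ii) *The processes.* We first work on the real line, starting at $1/2$. There are $2T$ rounds. After round $r$ the particle lies on the lattice $\mathcal L_r=1/2+(r+2\mathbb Z)w$. Rounds $r\le T$ consist only of step 5 below, and later rounds consist of all five steps.

1. For each $x\in\mathcal L_{r-1}$, sweep $\big(x-qw/(1-q),\,x+w\big)$. With probability $q$, the particle arrives *early* at $m=x+w\in\mathcal L_r$, and we say that it visits the *cell* $\Gamma=(r,m)$. Otherwise it ends at distance at least $w/2$ from $\mathcal L_r$, and steps 2–4 do not affect it.
2. In each cell, use the coordinate $y=(X-m)/w$, and spread the point $0$ uniformly over $y_1,\dots,y_k$.
3. Each cell has $k$ hidden bits. Sweep $(z_{i-1},z_i)$ if its $i$-th bit is $1$.
4. In each cell, perform the sweeps associated with $\Psi$.
5. Sweep all intervals between consecutive points of $\mathcal L_r$.

A round without an early arrival moves the particle by $-w$ with probability $1/2$, and by $+w$ with probability $1/2-q$. These probabilities are dominated by those of a simple random walk, whose atoms after $j$ steps are at most $(j+1)^{-1/2}$. Decomposing by the last previous early arrival shows that, for any choice of bits, each cell is visited with probability at most
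$$q\big(T^{-1/2}+2q\sqrt T\big)\le3\alpha T^{-3/2}\le1/n .\tag{10}$$

(iii) *The rewards and the value.* Let $u_r(x)=(x-1/2)^2+(2T-r)w^2$, and let $b_r$ be its linear interpolant on $\mathcal L_r$. Put
$$\gamma=2w^2\Big(\frac14+\frac1k\sum_iy_i^2\Big)\in\Big[\frac{w^2}2,\frac{5w^2}8\Big],\qquad\delta=\frac{w^2}{4k^2}.$$
There is an exercise date after step 1 of each round $r>T$. Its reward is the maximum of $b_r$ and the tangents to $u_r+\gamma$ at the points of $\mathcal L_r$. The final date has reward $b_{2T}$.

Within distance $2w$ of $m\in\mathcal L_r$, the function $b_r$ exceeds the tangent to $u_r$ at $m$ by $2w|x-m|$. So the reward equals $b_r+\gamma$ after an early arrival, and $b_r$ otherwise.

Follow $b_r(X)$ through the exercise dates and the ends of the rounds. It is a martingale, except between an early arrival and the end of that round. By (9), its expected increase there is
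$$\gamma+\delta\big(f_\Gamma-\tfrac12\big)\in[0,w^2],$$
where $f_\Gamma$ is the fraction of ones among the bits of the cell. At an early arrival, the holder thus chooses between stopping with a premium $\gamma$ and collecting this increase.

Let $p_\Gamma$ be the probability that $\Gamma$ is the first cell visited. It does not depend on the bits, and $\sum_\Gamma p_\Gamma\ge\alpha/2$. The expected number of further early arrivals is at most $\alpha^2$. The value is therefore
$$b_0(1/2)+\sum_\Gamma p_\Gamma\Big(\gamma+\delta\big(f_\Gamma-\tfrac12\big)^+\Big)+\mathrm{rem},\qquad0\le\mathrm{rem}\le w^2\alpha^2 .\tag{11}$$

(iv) *Two indistinguishable priors.* By Cai and Low (2011, Lemma 1), there are two symmetric laws on $[-1,1]$ whose moments agree up to order $D$ and whose first absolute moments differ by $2e_D$. Here $e_D$ is the error of the best uniform approximation of $|x|$ by polynomials of degree $D$. Bernstein's theorem, quoted there, gives $De_D\to0.28\ldots$

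For each of these laws, define a prior as follows. Independently for each cell, draw $\xi$ from the law, and then draw independent bits with mean $(1+\xi)/2$. We have $\mathbb E|f_\Gamma-(1+\xi)/2|\le1/(32D)$. For large $n$, the two prior means of $(f_\Gamma-1/2)^+$ therefore differ by at least $1/(8D)-2/(32D)=1/(16D)$. The prior means of the sum in (11) then differ by at least
$$g=\frac{\alpha\delta}{32D}=10w^2\alpha^2\asymp n^{-2/3}(\log n)^{-11}.$$
By (10), this sum has variance at most $\delta^2/n=o(g^2)$ under either prior.

A visit to a cell queries just one of its bits. Any $D$ bits of a cell have the same joint law under both priors. The two samples can thus be coupled to agree until some cell receives its $(D+1)$-th visit. There are $O(T^2)$ reachable cells, so by (10) this has probability $O(T^2/(D+1)!)=o(1)$.

(v) *Normalisation.* Stop the process on reaching $0$ or $1$, and halve the rewards. Then (A1)–(A3) hold. Each round moves the particle by at most $3w$, so Azuma's inequality bounds the probability of reaching the boundary by $2n^{-10}$. The rewards along unstopped paths are $O(n)$, so stopping changes the value by $o(g)$.

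Under the two priors, $v_0$ now lies, with probability $1-o(1)$, in two sets at distance at least $g/4$ from each other. The laws of the data are at total variation distance $o(1)$. Under one of the priors, any estimator therefore errs by at least $g/8$ with probability at least $1/2-o(1)$. The same then holds for some fixed choice of bits. □

## 6. Conclusion

For convex rewards on a one-dimensional martingale diffusion, a scenario fan yields guaranteed bounds without any quantitative knowledge of the volatility. The best uniform width is $n^{-2/3}$ up to logarithmic factors, and additional exercise dates do not increase it. The same count governs both directions of the proof. A function that is convex in price and monotone in time has about $\varepsilon^{-3/2}$ local pieces at accuracy $\varepsilon$, and each piece can hide an exercise decision.

Several questions remain open. Our constants are large, and the logarithmic factors in the two theorems do not match. The procedure searches a very large class and uses an ergodic limit, so an efficient algorithm with the same rate is still missing. We estimate the value, and we do not construct a stopping rule whose loss is of the same order. The lower bound uses a purpose-built reward, so a particular contract such as the standard put may allow a faster rate. Finally, the proof needs continuously observed paths that can cross, and it does not extend as it stands to coarse observation grids or to several assets.

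## Appendix A. Proofs of Lemmas

### Proof of Lemma 2.1

It suffices to treat one interval between dates, with its function $f$. Take a partition $(s_k)$ of the interval, and put $f_k=f(s_k,\cdot)$ and $r_k=f_k-f_{k+1}\ge0$. Integration by parts gives
$$\int_{(0,1)}r_k\,(f_k''+f_{k+1}'')(dy)\le2r_k(0)+2r_k(1)+\int_0^1\big((f_{k+1}')^2-(f_k')^2\big)\,dy .$$
The right-hand sides telescope, so $\sum_k\int r_k\,f_{k+1}''(dy)\le9$.

Let $\mathsf L^y$ denote the local time of $X$. On $[s_k,s_{k+1}]$, put
$$A^k_t=\tfrac12\int(\mathsf L^y_t-\mathsf L^y_{s_k})\,f_{k+1}''(dy),$$
and let $A^k$ be its final value. By the Itô–Tanaka formula,
$$f_{k+1}(X_{s_{k+1}})-f_k(X_{s_k})=\int_{s_k}^{s_{k+1}}f_{k+1}'(X_t)\,dX_t+A^k-\mathbb E[A^k\mid\mathcal F_{s_k}].$$
Also, $\mathbb E[A^k-A^k_t\mid\mathcal F_t]=f(t,X_t)-f_{k+1}(X_t)\le r_k(X_t)$. Hence
$$\mathbb E(A^k)^2\le2\,\mathbb E\int r_k(X_t)\,dA^k_t\le\mathbb E|X_{s_{k+1}}-X_{s_k}|\int r_k\,f_{k+1}''(dy).$$
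The sum of these bounds tends to zero with the mesh. So the integrands $f_{k+1}'(X_t)$ converge in $L^2(d[X]\,d\mathbb P)$ to some $\varphi$ with $|\varphi|\le1$, and $f(t,X_t)$ has the continuous version $\mathrm{const}+\int\varphi\,dX$.

The inequalities $f_{k+1}\le f(t,\cdot)\le f_k$ and the Lipschitz property show that the two processes agree at all times simultaneously. Passing to the limit in
$$f(t,y)\ge f_{k+1}(X_t)+f_{k+1}'(X_t)(y-X_t)$$
along an almost everywhere convergent subsequence gives the subgradient inequality. At a date, $S$ jumps from $\max\{c(s,X_s),S_s\}$ to $S_s$, which gives (1). □

### Proof of Lemma 2.2

For $|s|\le1$, let $G^*(t,s)=\max_{y\in[0,1]}(sy-G(t,y))$. This lies in $[-2,1]$ and is nondecreasing in $t$. Fix $(t,x)$ and a subgradient $s_0\in[-1,1]$ there. The convex function
$$\psi(s)=G(t,x)-sx+G^*(t,s)$$
satisfies $0\le\psi(s)\le|s-s_0|$, and $\partial_\lambda G(t,x)=\{\psi\le\lambda\}$. The length $\omega$ of this interval thus lies in $[\lambda,2]$.

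Let $a$ be the power of two in $(\omega/4,\omega/2]$. Let $s$ be the least multiple of $a$ in the interval, so that $s+a$ is also in it. Take the wedge $(\ell_s,\ell_{s+a})$, where
$$\ell_s(y)=sy-\lambda\lceil G^*(t,s)/\lambda\rceil .$$
Properties 1 and 2 follow.

For fixed $a$ and $s$, both intercepts are monotone in $t$, so $O(1/\lambda)$ wedges occur. Summing over $s$ and over $a\ge\sqrt\lambda$ gives $O(\lambda^{-3/2})$ wedges.

Now let $a<\sqrt\lambda$, and put $u=\lambda/(4a)\le\min(\lambda/\omega,1/2)$. Outside $\partial_\lambda G(t,x)$, convexity gives $\psi(s')\ge\lambda|s'-s_0|/\omega$. Hence, for $|y-x|\le u$,
$$G(t,y)-G(t,x)-s_0(y-x)=\max_{|s'|\le1}\big((s'-s_0)(y-x)-\psi(s')\big)\le\lambda .$$
Both lines of the wedge are therefore within $4\lambda$ of $G(t,\cdot)$ on a dyadic interval $[y_0,y_0+u]$ that contains $x$. The triple
$$\big(y_0,\ \lfloor G(t,y_0)/\lambda\rfloor,\ \lfloor G(t,y_0+u)/\lambda\rfloor\big)$$
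determines their slopes up to $10\lambda/u=40a$. Given the slopes, it determines the intercepts up to $5\lambda$. So each triple corresponds to $O(1)$ wedges. By monotonicity in $t$, only $O(1/(u\lambda))=O(a/\lambda^2)$ triples occur. Summing over $a<\sqrt\lambda$ completes the count. □

### Proof of Lemma 2.3

Consider a stopping time $T$ of the fan. Conditionally on all other paths, it is a stopping time of $Y^i$. By (A2), the futures of the paths are therefore conditionally independent given the past, with laws $P_{T,Y^i_T}$. Exchanging two futures that start at the same point, selected on the basis of the past, preserves this product law. Each $g_{j,b}$ is a composition of such exchanges.

Thus $\mathcal P$ is a Markov operator that preserves the law of $Y$. By Hopf's ergodic theorem (Krengel, 1985, Chapter 1), its Cesàro averages of an integrable $f$ converge a.s. to $\mathbb E[f\mid\mathcal I]$, where $\mathcal I=\{A:\mathcal P\mathbf 1_A=\mathbf 1_A\text{ a.s.}\}$. All weights are positive, so $A\in\mathcal I$ implies $\mathbf 1_A\circ g=\mathbf 1_A$ a.s. for each $g$. Hence $\mathbb E[(f\circ g)\mathbf 1_A]=\mathbb E[f\mathbf 1_A]$. □

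### Proof of Lemma 2.4

Add the zero function to the family. Introduce an independent second sample and random signs $\epsilon_i$, and write $f_i,f_i'$ for the values of $f$ on the two samples. Each of the two expectations is at most
$$\mathbb E\sup_f\frac1n\sum_i\Big(\big(1+\tfrac\gamma2\big)\epsilon_i(f_i'-f_i)-\tfrac\gamma2(f_i'+f_i)\Big).$$
We have $(f_i'-f_i)^2\le f_i'+f_i$. Given the samples, each summand therefore has exponential moment at most $1$ at the parameter $4\gamma/9$. The expected supremum is thus at most $9\,\mathbb E\log(\mathsf N+1)/(4\gamma n)$. □

### Proof of Lemma 3.1

Write $X=Y^0$.

(i) *The error rate is controlled by a wedge.* Apply Lemma 2.2 to $G=\max(V,\hat V)$ at scale $8\lambda$. Let $K\lesssim\lambda^{-3/2}$ be the number of wedges. For a tick $\tau_j<\zeta$, let $a_j$ be the opening of the wedge at $(\tau_j,X_{\tau_j})$.

At this point, $G\le\hat V+2\lambda$. So for $\tau_j<t<\tau_{j+1}\wedge\zeta$ we have $h_t\in\partial_{8\lambda}G(\tau_j,X_{\tau_j})$. By Lemma 2.1, the line $y\mapsto S_t+\varphi_t(y-X_t)$ lies below $V(t,\cdot)\le G(\tau_j,\cdot)$. Its value at $X_{\tau_j}$ is at least $\hat V(\tau_j,X_{\tau_j})-2\lambda-2\kappa$. Thus $\varphi_t$ belongs to the same set, and
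$$d[N]_t\le16a_j^2\,d[X]_t\qquad\text{on }(\tau_j,\tau_{j+1}).\tag{12}$$

(ii) *Episodes.* For each of the $O(L)$ possible openings $a$, we define successive *episodes* of a path. An episode starts at a tick $\tau_j<\zeta$ with $a_j=a$. The first episode starts at the first such tick. Each later one starts at the first such tick strictly after the end of the previous episode.

Let $(\ell^-,\ell^+)$ be the wedge at the start, and put $\chi=\ell^+-\ell^-$. Then $|\chi(X_{\tau_j})|\le16\lambda$. The *expiry* of the wedge is the supremum of the times at which both lines lie below $G$. The episode ends at the earliest of the expiry, the time $\zeta$, and the first time at which $|\chi(X_t)|=72\lambda$. Call it *complete*, *cut* or *escaped* accordingly, breaking ties in this order. A path has at most one complete episode per wedge and at most one cut episode per opening.

During an episode, the continuous martingales
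$$m^\pm_t=S_{\tau_j}+M_t-M_{\tau_j}-\ell^\pm(X_t)+2\lambda$$
are nonnegative. Indeed, before its end, $S_{\tau_j}+M_t-M_{\tau_j}\ge S_t\ge G(t,X_t)-2\lambda$. Each of them starts at no more than $18\lambda$, and $|\chi(X_t)|\le m^+_t+m^-_t$. By the maximal inequality, an episode escapes with conditional probability at most $1/2$.

(iii) *Counting episodes without a companion.* Call an episode of $X$ *accompanied* if some member of $B$ has a complete episode with the same wedge that starts no later. Let $F(B)$ be the number of complete unaccompanied episodes of $X$. For each wedge, at most one of the $|B|+1$ paths starts a complete episode strictly before all the others do. By exchangeability,
$$\mathbb EF(B)\le K/(|B|+1).$$

Condition on the paths in $B$ and fix $a$. Whether an episode is accompanied is then known at its start. Among the first $i$ unaccompanied episodes, let $I_i$ be the number that do not escape. Then $(4/3)^i2^{-I_i}$, stopped at the last such episode, is a supermartingale. So $i\le3I_i+CL$ for all $i$, w.o.p. Summing over $a$, the number of unaccompanied episodes is $\lesssim F(B)+L^2$ w.o.p. The case $B=\emptyset$ bounds the number of all episodes by $C(K+L^2)$.

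(iv) *Adding the contributions.* Assign each time in $(\tau_j,\tau_{j+1}\wedge\zeta)$ to the episode of opening $a_j$ that contains it, if there is one.

A time is left unassigned only if an episode ends in $[\tau_j,\tau_{j+1})$. By (F1), such times contribute at most $C(K+L^2)\kappa^2L\lesssim\lambda^2$ to $[N]$, w.o.p.

By (12), the times assigned to one episode contribute at most $16$ times the quadratic variation of $\chi(X)$ during that episode. This is $\lesssim\lambda^2L$ w.o.p., by (F1). The unaccompanied episodes therefore contribute $\lesssim\lambda^2L(F(B)+L^2)$.

During an accompanied episode, both $X_t$ and the companion lie in $\{|\chi|\le72\lambda\}$. Let $r_t$ be the distance from $X_t$ to the nearest member of $B$. Then $a(r_t+\lambda)\le145\lambda$. By (12), the accompanied episodes contribute, within $[T,T']$, at most
$$C\lambda^2\int_T^{T'}\frac{d[X]_t}{(r_t+\lambda)^2}.\tag{13}$$

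Let $r^+_t$ be the minimum of $Y^i_t-X_t$ over the members of $B$ that are above $X$ at time $T$, if there are any. On $[T,T']$, this is a continuous supermartingale with values in $[0,1]$. By independence, each martingale in the minimum has quadratic variation $[Y^i]+[X]$, so $d[r^+]\ge d[X]$. Apply Itô's formula to $-\log(r^++\lambda)$. From any stopping time, it bounds the conditional expectation of the remaining part of $\int d[X]/(r^++\lambda)^2$ by $2\log(1+1/\lambda)$. The same holds for the members below $X$. By (F1), the expression (13) is $\lesssim\lambda^2L^2$ w.o.p.

The three contributions sum to at most $C\lambda^2L^3(1+F(B))$. □
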